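# Assumed density filtering: Stalled learning of halfspaces in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assumed density filtering (ADF), or Bayesian online learning, keeps a Gaussian approximation of the posterior and updates it by moment matching. For smooth models it is efficient when it converges. For the perceptron with flipped labels, calculations in the limit of infinite dimension suggest an error of order $1/n$, the rate of batch learning. Whether this holds in a fixed dimension has, to our knowledge, remained open. We show that it fails in every dimension $d\ge2$, almost surely, even for Gaussian inputs. With the correct flip rate and any nondegenerate Gaussian prior, the cumulative error after $N$ examples is at least $N^{1/2-o(1)}$, against $O(\log^2N)$ for empirical risk minimization. If the filter overestimates the flip rate by any amount, or if the prior fixes one coefficient, the cumulative error is linear and ADF is inconsistent.

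## 1 Introduction

Suppose we wish to learn a halfspace from a stream of examples. There is an unknown unit vector $\theta^*\in\mathbb R^d$, the inputs $x_0,x_1,\dots$ are i.i.d., and the label $y_n$ is $\operatorname{sign}(\theta^*\cdot x_n)$, flipped independently with probability $\eta<1/2$. The error of a vector $m$ is
$$\operatorname{err}(m)=\mathbb P_x\big(\operatorname{sign}(m\cdot x)\ne\operatorname{sign}(\theta^*\cdot x)\big).$$
A learner that stores all the examples can make this error decay as $1/n$, up to a logarithm (Massart and Nédélec, 2006).

ADF stores only a mean and a covariance (Opper, 1996, 1998). It needs no learning rate, because the covariance plays that role and is set by the data. It is also the first pass of expectation propagation (Minka, 2001). This paper asks whether ADF learns a halfspace, and whether it does so at the batch rate.

### 1.1 Moment matching for the perceptron

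The filter uses the likelihood $\epsilon+(1-2\epsilon)\mathbf 1\{y\,\theta\cdot x>0\}$, where $\epsilon\in(0,1/2)$ is the assumed flip rate. It multiplies its current Gaussian by this likelihood and keeps the first two moments of the result. With $\Phi$ the standard normal distribution function, the update involves
$$Z(z)=\epsilon+(1-2\epsilon)\Phi(z),\qquad v=Z'/Z,\qquad W(z)=-v'(z)=v(z)\,(v(z)+z).$$
An example with standardized signed margin $z$ multiplies the variance of $\theta\cdot x$ by $1-W(z)$. Since $v$ vanishes at both infinities,
$$\int_{\mathbb R}W(z)\,dz=0. \tag{1}$$

This identity is the source of the failure. When the truth is many standard deviations from the mean, the margins of informative examples are almost uniformly distributed. By (1), the variance then behaves like a positive martingale, so it tends to zero although the mean is wrong. The remaining steps are too short to reach the truth. A change in the length of the mean can restore the angular variance, but at error $\delta$ this takes on the order of $\delta^{-2}$ examples or more.

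### 1.2 Main contributions

Let $\mathcal E_N=\sum_{n<N}\operatorname{err}(m_n)$ be the cumulative error of the ADF mean. Informally, our two results are as follows.

- If $\epsilon>\eta$, then $\mathcal E_N$ grows linearly almost surely (Theorem 2.1). This includes noiseless data. The same holds for $\epsilon=\eta$ when the scale of $\theta$ is fixed by pinning one coefficient.
- If $\epsilon=\eta$ and the prior is nondegenerate, then almost surely $\mathcal E_N\ge N^{1/2-o(1)}$ for all large $N$, and $\mathcal E_N\ge c\sqrt N$ infinitely often (Theorem 2.2).

Both results concern the unmodified algorithm with full covariance. They need no special choice of prior, and they hold for every positive Lipschitz density of input directions.

### 1.3 Previous work

Opper (1996, 1998) argued that ADF is asymptotically efficient for smooth models, assuming that it converges. Kinouchi and Caticha (1992) found an optimal online rule for the noiseless perceptron. Biehl, Riegler and Stechert (1995) treated flipped labels and obtained error of order $d/n$. These calculations let $d\to\infty$ with $n/d$ fixed. Solla and Winther (1998) applied ADF to the noisy perceptron and recovered the optimal rule when the covariance is taken isotropic. Our results show that its rate does not carry over to ADF when $d$ is fixed and $n\to\infty$.

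The rigorous convergence results we know of concern other models. Chen and Ryzhov (2020) prove consistency of several approximate Bayesian schemes by stochastic approximation. Bercu, Godichon-Baggioni and Portier (2020) and de Vilmarest and Wintenberger (2021) analyze truncated Kalman-type recursions for logistic regression. Dehaene and Barthelmé (2018) study expectation propagation with smooth factors.

Our probabilistic tools are standard: drift inequalities, exponential test functions as in Hajek (1982), and Lévy's zero-one law.

### 1.4 Future work

Theorem 2.2 is only a lower bound, and we do not determine the exact rate in that case. We do not treat $\epsilon<\eta$, nor $\epsilon=0$, where (1) fails. Our constants depend on $d$, and in high dimension the stalling may begin only at very small errors. It would be useful to quantify this, and to find a small correction of the covariance update that restores the rate $1/n$.

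### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm. For a state $(m,\Sigma)$ of the filter, let $\hat m=m/|m|$,$$\delta=|\hat m-\theta^*|,\qquad \kappa=\frac{\operatorname{tr}\Sigma}{|m|^2},\qquad r^2=\frac{\hat m^\top\Sigma\hat m}{|m|^2},\qquad \sigma^2=\kappa-r^2,$$
and let $P=I-\hat m\hat m^\top$. Thus $r$ and $\sigma$ are the radial and angular spreads. If $m=0$, set $\delta=2$ and $\kappa=\infty$. A state is *$q$-focused* if $\kappa\le q$ and $\delta\le q$.

The positive constants $c,C$ may change from line to line. They depend on the model but not on the current state, and $\asymp$ means equality up to such constants.

## 2 Lower bounds for ADF

**Algorithm 1 (ADF).** Start from $(m_0,\Sigma_0)$. Given the current state $(m,\Sigma)$ and a new example $(x,y)$:

1. Set $s=\sqrt{x^\top\Sigma x}$, $\;z=m\cdot x/s$ and $k=\Sigma x/s$.
2. Set $g=y\,v(yz)$ and $w=W(yz)=g^2+zg$.
3. Move to $m'=m+gk$ and $\Sigma'=\Sigma-w\,kk^\top$.

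We assume the following.

1. The dimension is $d\ge2$, and $x/|x|$ has a positive Lipschitz density on the sphere. Every centered nondegenerate Gaussian input qualifies.
2. The flip rates satisfy $0\le\eta\le\epsilon<1/2$ and $\epsilon>0$.
3. The prior is either *nondegenerate*, meaning $\Sigma_0\succ0$, or *pinned*, meaning that $\ker\Sigma_0$ is spanned by a unit vector $\psi$ with $\psi\cdot m_0>0$ and $\psi\cdot\theta^*>0$.

A pinned prior fixes the scale of $\theta$, which the labels do not identify. Its support contains a positive multiple of $\theta^*$, so the model is still well specified when $\epsilon=\eta$. Learning a threshold on the line is the pinned case with $d=2$.

**Theorem 2.1 (ADF: inconsistency).** *If $\epsilon>\eta$, or if the prior is pinned, then almost surely*
$$\liminf_{N\to\infty}\mathcal E_N/N>0.$$

We call the remaining case, with $\epsilon=\eta$ and a nondegenerate prior, *critical*.

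**Theorem 2.2 (ADF: slow rate in the critical case).** *In the critical case there are $c,C>0$ such that, almost surely,*

1. *$\mathcal E_N\ge c\sqrt N$ for infinitely many $N$;*
2. *$\mathcal E_N\ge\sqrt N\exp\big(-C(\log N)^{3/4}\big)$ for all sufficiently large $N$.*

For comparison, empirical risk minimization has expected error $O\big(d\log n/((1-2\eta)^2n)\big)$ on this model (Massart and Nédélec, 2006). Its expected cumulative error is therefore $O(\log^2N)$.

## 3 Proof of Theorem 2.1

The lemmas of Section 3.1 cover the critical case as well, and they are used again in Section 4.

### 3.1 Ingredients

Assumption 1 gives $\operatorname{err}(m)\asymp\delta$, so it suffices to bound $R_N=\sum_{n<N}\delta_n$ from below. The states form a Markov chain, and we reset time to zero in each lemma.

Let $B=(1-\epsilon)/\epsilon$ and $M=\Sigma+mm^\top$. The normalized likelihood lies in $[1/B,B]$. Hence
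$$B^{-1}\Sigma\preceq\Sigma'\preceq B\Sigma,\qquad B^{-1}M\preceq M'\preceq BM,\qquad B^{-1}\le1-w\le B. \tag{2}$$
In particular Assumption 3 holds at all times. We also have $kk^\top\preceq\Sigma$.

Put $h=h(z)=(1+|z|)e^{-z^2/2}$ and
$$\lambda=h(1/r),\qquad \nu=\epsilon-\eta,\qquad \rho=\lambda^2+\nu\lambda,\qquad a=\sigma+\kappa^{1/4}\rho,$$
with $\lambda=0$ if $r=0$. Note that $\lambda\le Cr^6$. Let $D=\delta^2$ in the critical case and $D=0$ otherwise.

Throughout, $q_0$ is a sufficiently small constant. In the pinned case, $\Sigma^{1/2}\psi=0$ gives $r\le\sigma/(\psi\cdot\hat m)$, so $q_0$-focused states have $\lambda\le C\sigma^2$. In all cases, such states therefore satisfy
$$\delta\lambda\le C(\rho+D+\sigma^2). \tag{3}$$

**Averaging over the label.** We always have $|w|+(1+|z|)|g|\le Ch$. With $p=\mathbb P(y=1\mid x)$,
$$\mathbb E[g\mid x]=\frac{Z'(z)}{Z(z)Z(-z)}\,\big(p-Z(z)\big). \tag{4}$$
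Call $x$ *agreeing* if $m\cdot x$ and $\theta^*\cdot x$ have the same sign. In that case $p-Z(z)=\operatorname{sign}(z)\,[\nu+(1-2\epsilon)\Phi(-|z|)]$. Moreover, the correct label has probability at least $1/2$ and gives $w\ge ch$. So agreeing inputs satisfy
$$0\le\mathbb E[w\mid x]\le C(\nu h+h^2),\qquad |\mathbb E[g\mid x]|\le \frac{C(\nu h+h^2)}{1+|z|},\qquad \mathbb E[w^2\mid x]\ge ch^2, \tag{5}$$
and also $\mathbb E[w\mid x]\ge c\nu h$ when $|z|\ge1$.

**Coordinates for the input.** The update commutes with rescaling $\theta$ and ignores the length of $x$. In one-step calculations we take $|m|=1$ and $x=u+tm$, with $u\perp m$ a unit vector. The joint density $f(u,t)$ is bounded, Lipschitz in $t$, and bounded below for $|t|\le2$. If $\delta\le1/2$, every input with $t>2\delta$ agrees.

Define $\sigma_u=|\Sigma^{1/2}u|\in(0,\sigma]$, $\tau=t/\sigma_u$, and the unit vectors
$$\omega=\Sigma^{1/2}x/s,\qquad \omega_0=\Sigma^{1/2}u/\sigma_u,\qquad \omega_\infty=\Sigma^{1/2}m/r,$$
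where $\omega_\infty$ is arbitrary if $r=0$. Then $k=\Sigma^{1/2}\omega$ and
$$\omega=\frac{\omega_0+\tau r\omega_\infty}{|\omega_0+\tau r\omega_\infty|},\qquad z=\frac{\tau}{|\omega_0+\tau r\omega_\infty|}. \tag{6}$$
Call an input *far* if $|\tau|\ge r^{-3}$, and *near* otherwise. For a matrix $0\preceq A\preceq I$, write $\alpha=\omega^\top A\omega$ and $\mu=\lambda\,\omega_\infty^\top A\omega_\infty$.

**Lemma 3.1.** *Let $\kappa\le q_0$. Near inputs have $h\le C/(1+\tau^2)$. Far inputs have $h\asymp\lambda$ and $|z|\ge1/(2r)$. Moreover,*
$$\alpha h\le C\mu+\frac{C}{1+\tau^2}\ \text{ for all inputs},\qquad \alpha h\ge c\mu-C\sigma^2\ \text{ for }t\ge1. \tag{7}$$

*Proof.* By (6), $|z|\ge1/(r+1/|\tau|)$. For a near input with $|\tau|\ge1$, this is at least $|\tau|^{1/3}/2$, which gives the first claim. For a far input, $\big||z|-1/r\big|\le2r$, which gives the second.

Far inputs also satisfy $|\omega-\operatorname{sign}(\tau)\omega_\infty|\le2/(r|\tau|)$. Since $\lambda/r^2\le C$, it follows that
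$$\mu/2-C\tau^{-2}\le\lambda\alpha\le2\mu+C\tau^{-2}.$$
This proves the first bound in (7). For the second, if $\sigma\le r^3$, every input with $t\ge1$ is far and has $\tau\ge1/\sigma$. If $\sigma>r^3$, then $\mu\le\lambda\le C\sigma^2$. ∎

We have $\mathbb E(1+\tau^2)^{-1}\le C\sigma$, so $\mathbb Eh\le C(\sigma+\lambda)$ and $\mathbb Eh^2\le C(\sigma+\lambda^2)$. Disagreeing inputs have probability at most $C\delta$. Split the inputs into near, far agreeing and far disagreeing ones, and use (3) and (5). For $q_0$-focused states this gives
$$\mathbb Eh^2+\mathbb E\big|\mathbb E[w\mid x]\big|\le C(\sigma+\rho+D),\qquad \mathbb Eg^2+\mathbb E\big|\mathbb E[g\mid x]\big|\le C(\sigma+\sqrt\kappa\rho+D). \tag{8}$$

The next lemma contains the main cancellation. Its term $\sqrt\kappa\,\sigma$ is much smaller than the term $\sigma$ in (8).

**Lemma 3.2.** *For a $q_0$-focused state,*
$$\mathbb E[w\alpha]\ge(c\nu-C\delta)\mu-C\sqrt\kappa\,\sigma,\qquad \mathbb E[w^2\alpha^2]\ge c\mu^2-C\sigma^2.$$

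*Proof.* Fix $u$ and consider the band $|\tau|\le1/(2\sqrt\kappa)$, in which $|t|\le1/2$. There $z$ lies between $2\tau/3$ and $2\tau$. With $\alpha_0=\omega_0^\top A\omega_0$, we have
$$|z-\tau|\le2r\tau^2,\qquad |\alpha-\alpha_0|\le4r|\tau|,\qquad |f(u,t)-f(u,0)|\le C\sigma|\tau|.$$
Both $W$ and $W'$ are $O(e^{-z^2/4})$. The contribution of the band to $\mathbb E[w\alpha]$ at this $u$ is therefore
$$\sigma_u\alpha_0f(u,0)\int_{\mathbb R}\big[p\,W(\tau)+(1-p)W(-\tau)\big]d\tau+O(\sqrt\kappa\,\sigma).$$
Since $\theta^*\cdot m>0$, we have $p=\eta+(1-2\eta)\mathbf 1\{\tau>\tau_0\}$ for some $\tau_0=\tau_0(u)$. By (1), the integral equals
$$(1-2\eta)\big(v(\tau_0)+v(-\tau_0)\big)\ge0.$$

Outside the band, agreeing inputs contribute nonnegatively by (5). Those with $t\in[1,2]$ have $z\ge1$, and by (7) they contribute at least $c\nu\mu-C\sigma^2$. Again by (7), disagreeing inputs outside the band contribute at least $-C\delta\mu-C\sqrt\kappa\,\sigma$. This proves the first inequality.

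The second follows from (5) and (7) on $\{t\in[1,2]\}$. ∎

We will use $A_1=\Sigma^{1/2}P\Sigma^{1/2}/\sigma^2$ and $A_2=\Sigma/\kappa$, with corresponding quantities $\alpha_i,\mu_i$. Thus $\alpha_1=|Pk|^2/\sigma^2$ and $\alpha_2=|k|^2/\kappa$. Since $\mu_2\ge\lambda r^2/\kappa$, the two cases $r\ge\sigma$ and $r<\sigma$ give
$$\mu_2\ge\lambda/2-C\sigma^2. \tag{9}$$

Let $u_1$ be a top unit eigenvector of $P\Sigma P$. If $|u\cdot u_1|\ge1/2$, then
$$\sigma_u\ge\frac{\sigma}{2\sqrt d},\qquad \frac{|P\Sigma u|}{\sigma_u}\ge\frac{\sigma}{2d},\qquad \Big|Pk-\frac{P\Sigma u}{\sigma_u}\Big|\le2r|\tau|\sigma. \tag{10}$$
Taking such $u$ and small $|\tau|$, and using $W(0)>0$, we obtain
$$\mathbb E[w^2\alpha_1^2]\ge c\sigma. \tag{11}$$

**Lemma 3.3.** *Let $\kappa\le q_0$, $\xi_1=\sigma'^2/\sigma^2-1$ and $\xi_2=\kappa'/\kappa-1$. Then $1+\xi_i\in[1/(2B),2B]$, and*
$$\xi_i=-w\alpha_i+g\beta_i+O(\sqrt\kappa\,h^2),\qquad \hat m'-\hat m=gPk+O(\sqrt\kappa\,\sigma g^2),$$
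*where $\beta_i=O(\sqrt\kappa)$ does not depend on the label.*

*Proof.* We have $|k|\le\sqrt\kappa$, $|Pk|\le\sigma$ and $|m'|^2=1+2g\,k\cdot m+g^2|k|^2$. The expansions of $\xi_2$ and $\hat m'$ follow.

For $\xi_1$, use the positive semidefinite form $Q(b)=\kappa|b|^2-b^\top\Sigma b$. A direct calculation gives
$$\sigma'^2|m'|^4=Q(m+gk)-w|Pk|^2.$$
Here $Q(m)=\sigma^2$ and $\sqrt{Q(k)}\le|k\cdot m|\sigma+\sqrt{Q(Pk)}\le2\sqrt\kappa\,\sigma$. Expanding the quadratic form gives the claim. The range of $1+\xi_i$ follows from (2). ∎

We now define two Lyapunov functions,
$$G=\sigma(1+\kappa^{1/4}),\qquad H=\kappa^{3/4}+\big(\log(1/G)\big)^{-1/8}.$$
For small $\kappa$ we have $\sigma\le G\le2\sigma$, and $H\to0$ uniformly as $\kappa\to0$.

**Lemma 3.4 (Drift).** *For a $q_0$-focused state and $b\in\{1/4,3/4\}$,*
$$\mathbb EG'-G\le-c\sigma a+C\sigma D, \tag{12}$$
$$\mathbb E\kappa'^b-\kappa^b\le\kappa^b\big(-c\rho+C\sqrt\kappa\,\sigma+CD\big), \tag{13}$$
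$$\mathbb EH'-H\le CD, \tag{14}$$
$$\frac{|\mathbb E\hat m'-\hat m|}{\sigma}+\frac{\mathbb E|\hat m'-\hat m|^2}{\sigma^2}\le C(\sigma+\sqrt\kappa\rho+D). \tag{15}$$

*Proof.* Inequality (15) follows from Lemma 3.3 and (8).

Let $(b_1,b_2)$ be one of $(\frac12,0)$, $(\frac12,\frac14)$, $(0,\frac14)$ and $(0,\frac34)$. Since $b_1+b_2<1$, strong concavity on the compact range of Lemma 3.3 gives $c_0>0$ with
$$(1+\xi_1)^{b_1}(1+\xi_2)^{b_2}\le1+\sum_ib_i(\xi_i-c_0\xi_i^2).$$
Put $\Gamma_i=\mathbb E[\xi_i-c_0\xi_i^2]$. By Lemma 3.3 and (8),
$$\Gamma_i\le-\mathbb E[w\alpha_i]-\tfrac{c_0}2\mathbb E[w^2\alpha_i^2]+C\sqrt\kappa(\sigma+\rho+D).$$

Now apply Lemma 3.2. Its term $C\delta\mu_i$ is handled as follows.

- If $\nu>0$, it is absorbed by $c\nu\mu_i$, because $\delta\le q_0$.
- In the pinned case it is $O(\sigma^2)$.
- In the critical case it is at most a small multiple of $\mu_i^2$ plus $C\delta^2$.

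Together with (9) and (11), this yields
$$\Gamma_1\le-c\sigma+C\sqrt\kappa\rho+CD,\qquad \Gamma_2\le-c\rho+C\sqrt\kappa\,\sigma+CD.$$
This proves (13). It also proves (12) for small $q_0$, because
$$\mathbb EG'-G\le\tfrac12G\,\Gamma_1+\tfrac14\sigma\kappa^{1/4}\Gamma_2.$$

The function $G\mapsto(\log(1/G))^{-1/8}$ is increasing and concave near zero. So (12) and (13) give
$$\mathbb EH'-H\le-c\kappa^{3/4}\rho-c\sigma\big(\log(1/\sigma)\big)^{-9/8}+C\kappa^{5/4}\sigma+CD.$$
If $\rho\ge\sigma$, the first term absorbs the third. Otherwise $e^{-1/r^2}\le\lambda^2<\sigma$, so $\kappa\le2/\log(1/\sigma)$, and the second term absorbs the third. ∎

Next we show that a filter whose error greatly exceeds its spread is likely to keep that error.

**Lemma 3.5 (Trap).** *There are $K\ge1$ and $q_1\in(0,q_0/2]$ with the following property. Start from a $q_1$-focused state with $\delta_0\ge K\sigma_0$. With probability at least $1/2$, the state stays $q_0$-focused and $\delta_n\ge\delta_0/2$, for all $n\le c/\delta_0^2$ in the critical case and for all $n$ otherwise.*

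*Proof.* For a constant $C_1\ge1$, let
$$U_n=\frac{|\hat m_n-\hat m_0|^2}{\delta_0^2}+\frac{C_1G_n}{\delta_0}+\frac{H_n}{q_0^{3/4}}.$$
While $U_n<1/4$, we have $\delta_n\in[\delta_0/2,3\delta_0/2]$, $\sigma_n\le\delta_0$ and $\kappa_n\le q_0$. By (15), the first term then has drift at most $C\sigma_n(a_n+D_n)/\delta_0$.

For large $C_1$, (12) and (14) show that $U_n$ has drift at most $CD_n$. This is at most $C\delta_0^2$ in the critical case and zero otherwise. Choose $K$ and $q_1$ so that $U_0\le1/16$, stop when $U_n\ge1/4$, and apply Markov's inequality. ∎

A well-calibrated filter is also likely to enter such a trap. To measure the scale at which this happens, define
$$\ell^2=\operatorname{tr}\big((I-\theta^*\theta^{*\top})M\big)\big/\operatorname{tr}M.$$
The projections $P$ and $I-\theta^*\theta^{*\top}$ differ in norm by at most $\min_\pm|\hat m\pm\theta^*|$. Using this and (2), we get
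$$\ell\asymp\sigma+\min_\pm|\hat m\pm\theta^*|\ \text{ when }\kappa\le q_0,\qquad B^{-1}\le\ell'/\ell\le B\ \text{ always}. \tag{16}$$

**Lemma 3.6 (Plateau).** *There is $q_2\in(0,q_1]$ with the following property. Start from a $q_2$-focused state, and let $\underline\ell=\ell_0\exp(-2\sqrt{\log(1/\ell_0)})$. With probability at least $1/4$, there are $T\le C\ell_0^{-3/2}$ and $\Delta\in[\underline\ell,C\ell_0]$ such that*
$$\delta_n\ge\Delta\quad(T\le n\le T'),\qquad \ell_n\ge\underline\ell\quad(n\le T').$$
*Here $T'=T+c/\Delta^2$ in the critical case, and $T'=\infty$ otherwise.*

*Proof.* If $\delta_0\ge K\sigma_0$, use Lemma 3.5 with $T=0$. Otherwise the chain starts in the zone $\{\delta<K\sigma,\ \kappa\le\bar q\}$, where $\bar q\le q_1$ is a small constant chosen after $K$. In this zone $D\le K^2\sigma^2$. We show that the chain leaves the zone through $\delta\ge K\sigma$.

*Step 1: a bounded submartingale.* The ratio $\Xi=\delta^2/\sigma^2$ is jointly convex in $(\hat m,\sigma^2)$, so
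$$\Xi'-\Xi\ge2(\hat m-\theta^*)\cdot(\hat m'-\hat m)/\sigma^2-\Xi\,\xi_1.$$
In the zone, (8) and Lemmas 3.2 and 3.3 give $\mathbb E\xi_1\le C(\sigma+\sqrt\kappa\rho)$. With (15), we get
$$\mathbb E[\Xi'-\Xi]\ge-C(\sigma+\sqrt\kappa\rho).$$

Consider the examples with
$$|u\cdot u_1|\ge\tfrac12,\qquad (P\Sigma u)\cdot(\hat m-\theta^*)\ge0,\qquad t\in[2K\sigma,3K\sigma],\qquad y=1.$$
Their label is correct. By the symmetry $u\mapsto-u$, the second condition keeps at least half of the directions allowed by the first. So these examples have probability at least $c\sigma$.

For them $\tau\in[2K,6K\sqrt d]$, and hence $g,w\ge c$. By (10) and Lemma 3.3, for small $\bar q$ they give $\sigma'\le\sigma$ and $\delta'^2\ge\delta^2+c\sigma^2$. Thus $\mathbb P(\Xi'-\Xi\ge c)\ge c\sigma$.

Since $e^x\ge1+x+x_+^2/2$, a sufficiently large constant $\gamma$ gives
$$\mathbb Ee^{\gamma\Xi'}-e^{\gamma\Xi}\ge2\sigma-C\sqrt\kappa\rho.$$
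By (13), after decreasing $\bar q$, the function $e^{\gamma\Xi}-\kappa^{1/4}$ has drift at least $ca$ in the zone. By Lemma 3.3 it is bounded up to and including the exit time. So every stopping time $T$ no later than the exit satisfies
$$\mathbb E\sum_{n<T}a_n\le C. \tag{17}$$

*Step 2: the exit.* Let $L=\exp(\sqrt{\log(1/\sigma_0)})$. Let $T$ be the first time that the chain leaves the zone, or $\sigma_n\notin[\sigma_0/L,8\sigma_0]$, or $n=\lfloor\sigma_0^{-3/2}\rfloor$. We bound the probabilities of four unwanted outcomes. Here $o(1)$ refers to $q_2\to0$ with $\bar q$ fixed.

- Reaching the time limit makes the sum in (17) at least $\lfloor\sigma_0^{-3/2}\rfloor\sigma_0/L$. This has probability $o(1)$.
- By (14) and (17), $\mathbb EH_T\le H_0+C\sigma_0$. So $\mathbb P(\kappa_T>\bar q)=o(1)$.
- By (12), $G$ is a supermartingale in the zone. So $\mathbb P(\sigma_T>8\sigma_0)\le1/4$.
- By Lemma 3.3 and (8), $\log\sigma$ has drift at least $-C(\sigma+\rho)$. If $\rho>\sigma$, then $\kappa\ge r^2\ge c/\log(1/\sigma)$, so in all cases $\sigma+\rho\le C(\log(1/\sigma))^{1/4}a$. Now (17) gives $\mathbb E\log(\sigma_0/\sigma_T)\le C(\log(1/\sigma_0))^{1/4}$. Since $\log(\sigma_0/\sigma_T)\ge-C$, Markov's inequality gives $\mathbb P(\sigma_T<\sigma_0/L)=o(1)$.

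For small $q_2$, with probability at least $1/2$ none of these occurs. The state at time $T$ is then $q_1$-focused, with $K\sigma_T\le\delta_T\le C\sigma_0$. Apply Lemma 3.5 and put $\Delta=\delta_T/2$. The bounds on $\Delta$ and $\ell_n$ follow from (16) and $\ell_0\asymp\sigma_0$. ∎

Finally we need a statement about unfocused states. If $m=\zeta\varsigma\theta^*$ and $\Sigma=\varsigma^2\theta^*\theta^{*\top}$ with $\varsigma>0$, a correctly labelled example preserves this form and gives
$$\zeta'=\frac{\zeta+v(\zeta)}{\sqrt{1-W(\zeta)}}\ge\zeta+v(\zeta). \tag{18}$$
The inequality holds because $W(\zeta)$ has the sign of $\zeta+v(\zeta)$. Iterating sends $\zeta$ to $+\infty$.

**Lemma 3.7.** *For each $q>0$ there are $J$ and $c>0$ such that, from any state, with probability at least $c$ some $n\le J$ has $\delta_n\ge c$ or $\kappa_n\le q$.*

*Proof.* Normalize $\operatorname{tr}M=1$. The pairs $(m,\Sigma)$ with $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\ge q|m|^2$ form a compact set, on which $\Sigma\ne0$.

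From each such pair, finitely many correctly labelled examples lead to a state with $m\ne0$ and with $\delta>0$ or $\kappa<q$. Indeed, if $m=0$, one step makes it nonzero. If $\hat m=\theta^*$ and $P\Sigma\ne0$, an input with $P\Sigma x\ne0$ changes the direction. If $\hat m=\theta^*$ and $P\Sigma=0$, use (18).

The update is continuous wherever $s>0$. So the same conclusion holds, with a margin, on a neighborhood of the pair and of the chosen inputs. A finite subcover gives $J$ and $c$. ∎

### 3.2 Main proof

Let $\mathcal A=\{\liminf\delta_n>0\}$, and let $\mathcal F_n$ be generated by the first $n$ examples. By Lemma 3.6, $\mathbb P(\mathcal A\mid\mathcal F_n)\ge1/4$ whenever the state at time $n$ is $q_2$-focused. By Lévy's zero-one law, almost surely on $\mathcal A^c$ there are only finitely many such times.

Apply Lemma 3.7 with $q=q_2$ to consecutive blocks of $J+1$ times. With conditional probability at least $c$, a block contains either a $q_2$-focused state or a state with $\delta\ge\min(c,q_2)$. By the strong law for bounded martingale differences, such blocks have lower density at least $c$ almost surely.

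Hence $\liminf R_N/N>0$ almost surely on $\mathcal A^c$. On $\mathcal A$ the same conclusion is immediate. ∎

## 4 Proof of Theorem 2.2

### 4.1 Lemmas

We are now in the critical case. The first lemma shows that a filter with small cumulative error must reach a small scale.

**Lemma 4.1.** *For large $N$ and any initial state, with probability at least $1/2$, either $R_N\ge c\sqrt N$, or some state before time $N$ is $q_2$-focused with $\ell\le C/\sqrt N$.*

*Proof.* First suppose that $\kappa_0\le q$, and let $b$ be large. For a small constant $c_1\le q_2$, let $T$ be the first $n$ such that $\sum_{j\le n}\delta_j\ge c_1$, or $\kappa_n>q_2$, or $n=b$. Then $\sum_{n<T}D_n\le c_1^2$. By (14), we can fix $q$ and $c_1$ so that $\mathbb P(\kappa_T>q_2)\le1/4$.

By (12) and Jensen's inequality, the numbers
$$\bar G_n=\mathbb E\Big[G_n\exp\Big(-C\sum_{j<n}D_j\Big)\mathbf 1\{n<T\}\Big]$$
satisfy $\bar G_{n+1}\le\bar G_n-c\bar G_n^2$. Hence $\bar G_n\le1/(cn)$. By Markov's inequality, with probability at least $3/4$,
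$$\sum_{b/2\le n<b}\sigma_n\mathbf 1\{n<T\}\le C.$$
So with probability at least $1/2$, either $\sum_{j\le b}\delta_j\ge c_1$, or some $q_2$-focused state before time $b$ has $\delta+\sigma\le C/b$.

By Lemma 3.7, the same alternative holds from an arbitrary state, with other constants and with probability at least $c$. Apply it to $\lfloor\sqrt N\rfloor$ consecutive blocks of length $\lfloor\sqrt N\rfloor$. By Azuma's inequality, with probability at least $1/2$ it holds in a fixed positive fraction of them. Together with (16), this proves the lemma. ∎

For the second bound we must also control how far $\ell$ can fall before a plateau begins. This includes states whose mean points toward $-\theta^*$. Put $L_N=\exp(5\sqrt{\log N})$.

**Lemma 4.2.** *Let $N$ be large and $N^{-3/5}\le\ell_0\le N^{-1/2}/L_N$. With probability at least $c$, there is $n\le N$ such that $R_n\ge N\ell_0/L_N$ and $\ell_j\ge\ell_0/L_N$ for all $j\le n$.*

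*Proof.* Fix a small $q_3\le q_2$. We first lead the chain to a focused state.

*Step 1: $\kappa<q_3$ and $m\cdot\theta^*<0$.* By (16), agreeing inputs have probability at most $C\ell$. By (4), disagreeing inputs with large $|z|$ satisfy $\mathbb E[w\mid x]\le-ch$. This applies to all far disagreeing inputs and to all inputs with $t\in[1,2]$. Lemma 3.1 and (9) therefore give
$$\mathbb E[w\alpha_2]\le-c\lambda+C\ell\lambda+C\sigma.$$
Use Lemma 3.3 and $(1+\xi_2)^{1/4}\ge1+\xi_2/4-C\xi_2^2$. For small $q_3$ and $\ell$ we obtain
$$\mathbb E\kappa'^{1/4}-\kappa^{1/4}\ge c\kappa^{1/4}\lambda-C\sigma. \tag{19}$$

Let $T$ be the first time that $\kappa_n\ge q_3$, or $|\log(\ell_n/\ell_0)|>\sqrt{\log N}$, or $n=\lceil\sqrt N\rceil$. Before $T$, the direction stays close to $-\theta^*$, since each step moves it by $O(\sigma)$. Also $\sum_{n<T}\sigma_n\le C$ by (16). So (19) gives $\mathbb E\sum_{n<T}\kappa_n^{1/4}\lambda_n\le C$.

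If $\lambda>N^{-1/2}$, then $\kappa\ge c/\log N$. It follows that $\mathbb E\sum_{n<T}\lambda_n\le C(\log N)^{1/4}$.

The matrix $M'-M=g(mk^\top+km^\top)+(g^2-w)kk^\top$ lies between $-ChM$ and $ChM$. With (2), this gives $|\log(\ell'/\ell)|\le Ch$. Therefore
$$\mathbb E\sum_{n<T}\big|\log(\ell_{n+1}/\ell_n)\big|\le C(\log N)^{1/4},$$
and the second stopping condition occurs with probability $o(1)$. If it does not occur and the time limit is reached, then $R_T\ge\sqrt N\ge N\ell_0$, and we are done. Otherwise we pass to Step 2.

*Step 2: $\kappa\ge q_3$.* The normalized pairs with $\kappa\ge q_3$ and $\ell=0$ form a compact set, on which (18) applies. By continuity there is $J$ such that, for small enough $\ell$, the chain becomes $q_2$-focused within $J$ steps with probability at least $c$. Meanwhile $\ell$ changes by a factor of at most $B^J$.

*Step 3: a focused state.* By (16), any initial state not covered by Steps 1 and 2 is already $q_2$-focused. So with probability at least $c$, we are either done or have reached such a state by time $\lceil\sqrt N\rceil+J$, with $\ell$ staying within a factor $Ce^{\sqrt{\log N}}$ of $\ell_0$.

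Apply Lemma 3.6. For large $N$, its plateau starts before time $N/2$ and has length $c/\Delta^2\ge N$. Moreover $\Delta\ge\underline\ell\ge2\ell_0/L_N$. The claim follows with $n=N$. ∎

### 4.2 Main proof

#### 4.2.1 The first bound

Apply Lemma 4.1 starting at a large time $N$, and then Lemma 3.6. With conditional probability at least $1/8$, one of two things happens. Either $R_{2N}\ge c\sqrt N$, or there is a plateau of height $\Delta\le C/\sqrt N$ and length $c/\Delta^2$ that ends by time $C/\Delta^2$. In both cases $R_{N'}\ge c\sqrt{N'}$ for some $N'\ge N$.

Call this last event $\mathcal A_N$. These events decrease in $N$, so
$$\mathbb P(\mathcal A_N\mid\mathcal F_n)\ge\mathbb P(\mathcal A_n\mid\mathcal F_n)\ge1/8$$
for all large $n$. Lévy's zero-one law gives $\mathbb P(\mathcal A_N)=1$ for every $N$.

#### 4.2.2 The second bound

Let $\ell^*=N^{-1/2}/L_N$, with $N$ so large that $\ell_0>\ell^*$. Choose $N_1=\lceil CNL_N^2\rceil$ so that the focused state of Lemma 4.1, with horizon $N_1$, has $\ell\le\ell^*$.

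We divide time into rounds. A round first waits until $\ell\le\ell^*$, and ends if this has not happened within $N_1$ steps. If it does happen, at a value $\ell^\circ$, the round continues for $N$ more steps or until $\ell<\ell^\circ/L_N$, whichever comes first. By (16) and induction, round $i$ has
$$\ell^\circ\ge\ell^*(BL_N)^{-i}.$$

Consider the first $I=\lceil(\log N)^{1/4}\rceil$ rounds. For large $N$, all of them have $\ell^\circ\ge N^{-3/5}$. By Lemmas 4.1 and 4.2, each round has conditional probability at least $c$ of increasing $R$ by at least
$$N\ell^*(BL_N)^{-I-1}\ge\sqrt N\exp\big(-C(\log N)^{3/4}\big).$$
Together the rounds last at most $N\exp(C\sqrt{\log N})$ steps.

The probability that they all fail is at most $(1-c)^I$, which is summable along $N=2^j$. The Borel–Cantelli lemma and the monotonicity of $R$ give the second bound, after enlarging $C$. ∎
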